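# Slicewise Complexity Characterizes the Learnability of Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the population duality gap of a minimax learner rely on convexity assumptions or on uniform convergence over all pairs of strategies. We show that a smaller quantity determines the rate. A *slice* is the function class obtained by fixing one player's strategy and varying the other's. For every payoff function and sample size, the optimal duality gap in mixed strategies, in the worst case over a known additive term, equals the largest Rademacher complexity of a slice up to universal constants. For binary payoffs whose slices have VC dimension $k$, learning all subgames takes $\Theta((k+\log(1/\delta))/\epsilon^2)$ examples, although uniform convergence over pairs can fail already for $k=1$. By a different argument, bounded slices also make coarse correlated equilibria of two-player general-sum games learnable. We then show that this principle fails for three players. It also fails for zero-sum games if we assume only that best responses are learnable.

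## 1. Introduction

In a stochastic minimax problem, two players share a payoff that depends on an unknown distribution, and a learner must find an approximate equilibrium from examples. For a single player, classical theory identifies the complexity measures that govern how many examples are needed. We ask for the corresponding theory with two players.

Lei et al. (2021) approached this question through algorithmic stability. Their bounds on the weak primal-dual (PD) generalization error cover nonconvex-nonconcave objectives. In that measure, however, the opponent responds to the average output over all datasets. To handle an opponent who responds to the model actually trained, they assume strong concavity, and they ask whether this assumption can be removed. Later work weakened it to concavity. Without such structure, the standard tool is uniform convergence over all pairs of strategies.

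This leaves a basic question. Suppose each player faces a statistically easy problem whenever the other player's strategy is fixed. Is the game then easy to learn? The difficulty is that neither strategy is fixed at an empirical equilibrium, since both depend on the same data.

Our contributions are as follows (see Table 1).

1. We determine the optimal rate for arbitrary zero-sum games. An ensemble trained on half-samples has strong PD risk bounded by the complexity of the slices. A matching lower bound holds for every payoff function and every sample size. We also show that ensembles are necessary.
2. We prove that bounded slices suffice for learning coarse correlated equilibria of two-player general-sum games. Here the payoff at a jointly trained pair must be controlled, although no fixed slice contains it.
3. We prove three impossibility results. Learnable best responses do not suffice in zero-sum games. Bounded best-response classes do not suffice in general-sum games. With three players, even bounding every slice does not suffice.

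Section 2 sets up the problem and Section 3 connects slices to generalization. Section 4 gives the optimal zero-sum rates. Section 5 treats general-sum games and the impossibility results. All proofs are in the appendix.

| Reference | Assumption | Measure | Rate |
|---|---|---|---|
| Lei et al. (2021) | $\theta$-stable, smooth, $\rho$-strongly concave | Primal generalization | $O(\theta/\rho)$ |
| Ozdaglar et al. (2022) | $\theta$-stable, smooth, concave | Primal generalization | $O(\sqrt\theta)$ |
| Uniform convergence | VC dimension $d$ over pairs | Strong PD risk | $O(\sqrt{d/n})$ |
| Theorem 1 | $\theta$-stable, then ensembled | Primal generalization | $O(\theta+r_n^{\mathcal V})$ |
| Theorem 2 | Any payoff, worst known offset | Weak and strong PD risk | $\Theta(r_n)$ |
| Theorem 5 | Two players, slices of dimension $k$ | Equilibrium regret | $O((k/n)^{1/3})$ |
| Theorem 6 | Zero-sum, learnable best responses | Weak PD risk | $\Omega(1)$ |
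| Theorem 6 | Three players, $k\le4$ | Equilibrium regret | $\Omega(1)$ |

*Table 1. Summary of results. The slice complexities $r_n$ and $r_n^{\mathcal V}$ are given in Definition 2. Always $k\le d$, and $d$ can be arbitrarily large when $k=1$.*

### 1.1. Related Work

Stability bounds for minimax learners were developed by Zhang et al. (2021), Farnia and Ozdaglar (2021) and Lei et al. (2021). Ozdaglar et al. (2022) replaced strong concavity by concavity at the cost of a square root. For Lipschitz convex-concave problems, the rate $n^{-1/2}$ in the strong gap is attained by stochastic approximation (Nemirovski et al., 2009), and up to logarithms by recursive regularization (Bassily et al., 2023). Slices of Lipschitz convex problems need not converge uniformly, so those results and ours are incomparable.

Uniform convergence over a joint class underlies the bounds for simulation-based games (Areyan Viqueira et al., 2020) and transformation-invariant learning (Montasser et al., 2024). Okoroafor et al. (2026) give oracle-efficient algorithms for payoffs that combine two real-valued predictions in a convex-concave way. Hanneke et al. (2021) and Assos et al. (2023) study combinatorial dimensions of the payoff *matrix*, which govern existence and computation of equilibria. We place no restriction on that matrix.

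Slicewise VC dimension appears in hypergraph regularity (Chernikov and Towsner, 2020). Our ensemble is a form of bagging (Breiman, 1996), which is also an optimal realizable PAC learner (Larsen, 2023). Its analysis uses out-of-bag validation and classical double-sample symmetrization. Theorem 5 builds on the minimax proof of equilibrium existence by Hart and Schmeidler (1989). Requiring learnability to survive restrictions of the problem follows the idea of strict consistency (Vapnik, 1998). Some such requirement is needed, because minimization problems can be learnable without uniform convergence (Shalev-Shwartz et al., 2010).

## 2. Problem Formulation

Let $\mathcal W,\mathcal V$ be strategy sets, $\mathcal Z$ a sample space, and $f:\mathcal W\times\mathcal V\times\mathcal Z\to[0,1]$. We take these sets to be finite to avoid questions of measurability and existence. None of our bounds depends on their sizes.

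For an unknown distribution $P$ and an i.i.d. sample $S$, write
$$F(w,v)=\mathbb E_{z\sim P}f(w,v;z),\qquad F_S(w,v)=\frac1{|S|}\sum_{z\in S}f(w,v;z).$$
The player $w$ minimizes and the player $v$ maximizes. Payoffs extend bilinearly to mixed strategies. An algorithm $A$ knows $f$, may be randomized, and returns mixed strategies $A(S)=(A_w(S),A_v(S))$. Throughout, $C$ denotes a universal constant.

**Definition 1 (Risks).** The primal risk and the strong PD risk are
$$R(\mu)=\max_vF(\mu,v),\qquad \triangle^s(\mu,\nu)=\max_vF(\mu,v)-\min_wF(w,\nu).$$
Their empirical versions are $R_S$ and $\triangle^s_S$. The weak PD risk of a random pair is $\triangle^w(\mu,\nu)=\triangle^s(\mathbb E\mu,\mathbb E\nu)$. By convexity it is at most $\mathbb E\triangle^s(\mu,\nu)$.

**Definition 2 (Slice complexity).** For a class $\mathcal H$ of functions on $\mathcal Z$ and independent uniform signs $\sigma_i$, let
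$$\mathfrak R_m(\mathcal H)=\max_{z_1^\pm,\dots,z_m^\pm}\ \mathbb E_\sigma\max_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_i\big(h(z_i^+)-h(z_i^-)\big).$$
The *slices* of $f$ are the classes $\{f(w,v;\cdot)\}_{w\in\mathcal W}$ for fixed $v$ and $\{f(w,v;\cdot)\}_{v\in\mathcal V}$ for fixed $w$. Set
$$r_m^{\mathcal W}=\max_v\mathfrak R_m(\{f(w,v;\cdot)\}_w),\qquad r_m^{\mathcal V}=\max_w\mathfrak R_m(\{f(w,v;\cdot)\}_v),\qquad r_m=r_m^{\mathcal W}+r_m^{\mathcal V}.$$
For binary $f$, the *slicewise VC dimension* is the largest VC dimension of a slice.

We use the standard bound $\mathfrak R_m(\mathcal H)\le C\sqrt{k/m}$ for binary classes of VC dimension at most $k$ (Vershynin, 2018, Section 8.3).

### 2.1. Motivating Examples

**Worst-case transformations.** Let $w$ be a classifier, $v$ a transformation of inputs, and $f(w,v;(x,y))=\mathbb I[w(v(x))\ne y]$. The slicewise dimension is at most the larger of $\mathrm{VC}(\mathcal W)$ and $\max_w\mathrm{VC}(\{w\circ v\}_v)$. The dimension of the full composed class does not enter.

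**Stochastic constraints.** Let $f(w,v;z)=\ell(w;z)+\langle v,g(w;z)\rangle$ with $\|v\|_2\le1$ and $\|g\|_2\le G$. Then $r_m^{\mathcal V}\le2G/\sqrt m$, however complex the primal model is.

## 3. Connecting Slice Complexity and Generalization

Arrange a sample of size $2m$ into pairs $S=(z_i^+,z_i^-)_{i\le m}$. Each $\sigma\in\{\pm\}^m$ selects a half-sample $S_\sigma=(z_i^{\sigma_i})_{i\le m}$. The *half-sample ensemble* of $A$ is
$$\bar A(S)=2^{-m}\sum_\sigma\mathbb E_A[A(S_\sigma)].$$

**Theorem 1.** *Let $A$ be any algorithm, $S\sim P^{2m}$ and $T\sim P^m$.*

*(a) We have*
$$\mathbb E\,\triangle^s(\bar A(S))\le\mathbb E\,\triangle^s_T(A(T))+2r_m.$$

*(b) If $A$ always has strong PD empirical risk at most $\gamma$, then with probability at least $1-\delta$,*
$$\triangle^s(\bar A(S))\le\gamma+2r_m+\sqrt{2\log(1/\delta)/m}.$$

*(c) Suppose $\mathbb E_A[f(A_w(T_1),v;z)-f(A_w(T_2),v;z)]\le\theta$ for all $v,z$ and all $T_1,T_2$ differing in one example. Then*
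$$\mathbb E\,R(\bar A_w(S))\le\mathbb E\,R_T(A_w(T))+\theta+r_m^{\mathcal V}.$$

**Remark 1.** The proof fixes each player in turn. Given $S_\sigma$, the trained strategy is fixed, so the other half estimates its payoff against all opponents. Given $S$, the opponent who best responds to the ensemble is fixed. That opponent does not know $\sigma$, so its own slice cannot distinguish the two halves.

**Remark 2.** For $G$-Lipschitz payoffs, the hypothesis of Part (c) follows from $(\theta/G)$-argument stability as defined by Lei et al. (2021). Ensembling therefore gives linear dependence on stability, with a bound on the dual slices in place of smoothness and concavity.

## 4. Optimal Rates: Zero-Sum Case

Regularizers and penalties add a known term $c(w,v)$ to the payoff. We measure the difficulty of $f$ uniformly over such terms:
$$\mathcal M_n^s(f)=\sup_{c:\mathcal W\times\mathcal V\to\mathbb R}\ \inf_A\ \sup_P\ \mathbb E\,\triangle^s(A(S)).$$
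Here $S\sim P^n$, the risk is that of $f+c$, and $A$ may depend on $c$. Define $\mathcal M_n^w(f)$ in the same way using the weak PD risk.

**Theorem 2 (Optimal PD risk).** *For every $f$ and every $n\ge2$,*
$$\frac{r_n}{32}\le\mathcal M_n^w(f)\le\mathcal M_n^s(f)\le6r_n.$$

For binary payoffs, subgames can replace the known terms. A *subgame* restricts $f$ to nonempty subsets of $\mathcal W$ and $\mathcal V$.

**Corollary 3.** *Let $f$ be binary with slicewise VC dimension $k\ge2$, and let $\epsilon,\delta$ be below a universal constant. Let $n$ be the least sample size at which every subgame has an algorithm achieving $\triangle^s\le\epsilon$ with probability at least $1-\delta$ under every $P$. Then*
$$n\asymp\frac{k+\log(1/\delta)}{\epsilon^2}.$$

**Remark 3.** The interaction between the players adds no term to the optimal rate. The weak and strong risks also have the same optimal order.

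In classification, a single empirical minimizer attains the optimal agnostic rate. The next result shows that games require ensembles, and that $2^{O(k)}$ half-samples suffice at constant accuracy.

**Proposition 4 (Ensemble size).** *Let $k\ge1$.*

*(a) For every $n$ there is a binary game of slicewise VC dimension at most $k$ with the following property. Any algorithm whose primal output is supported on fewer than $2^k$ strategies has $\mathbb E\triangle^s\ge0.9$ under some $P$ for which a pure saddle point exists.*

*(b) Let $f$ be binary with slicewise VC dimension at most $k$, and let $\epsilon\in(0,1)$. The average of exact empirical saddle points over $M\ge(C/\epsilon)^{k+2}$ independent random half-samples satisfies $\mathbb E\triangle^s\le2r_m+\epsilon$.*

In the game of Part (a), pure empirical saddle points exist and every rule that selects one fails. Thus uniform convergence over pairs fails even for $k=1$.

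## 5. General-Sum Objectives and Beyond

### 5.1. Two-Player General-Sum Games

Now the players maximize separate payoffs $f_1,f_2\in[0,1]$ with expectations $F_1,F_2$. For a distribution $\pi$ on $\mathcal W\times\mathcal V$, define
$$\mathrm{Reg}_1(\pi)=\max_{w'}\mathbb E_{(w,v)\sim\pi}[F_1(w',v)-F_1(w,v)],$$
and define $\mathrm{Reg}_2$ analogously. If all regrets are at most $\epsilon$, then $\pi$ is an *$\epsilon$-coarse correlated equilibrium*. The same definition applies to more players.

The term $F_i(w,v)$ has two data-dependent arguments. It cancels from the sum of regrets in a zero-sum game, but it does not cancel here. The proof of Theorem 1 therefore does not apply.

**Theorem 5.** *Let $\rho_m=\max\{r_m^{\mathcal W}(f_1),\,r_m^{\mathcal W}(f_2),\,r_m^{\mathcal V}(f_2)\}$. For all integers $m,L\ge1$, there is an algorithm using $2mL$ examples whose output satisfies, under every $P$ and with probability at least $1-\delta$,*
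$$\max_i\mathrm{Reg}_i(\pi)\le\frac2L+4\rho_m+\sqrt{\frac{2\log(2(L+1)/\delta)}{mL}}.$$
*In particular, for binary payoffs of slicewise VC dimension at most $k$, where $k\ge1$, an $\epsilon$-coarse correlated equilibrium is learnable from $O(k/\epsilon^3+\log(1/\delta)/\epsilon^2)$ examples.*

**Remark 4.** By duality, it suffices to handle deviations drawn from a known prior. Each player then imitates its own deviation by sampling from the posterior, and player 1 sees $m$ more examples than player 2. These extra examples validate the pair. They also leave player 2 with some regret, but that regret telescopes when the number of shared examples is randomized.

### 5.2. Impossibility Results

**Theorem 6.** *For every $n$ there are finite games with binary payoffs as follows.*

*(a) For any $\eta\in(0,1)$, there is a zero-sum game with three properties.*

- *Against any given mixed strategy, the minimizer can choose without data a response that is $\eta$-optimal under every $P$.*
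- *Against any given mixed strategy, empirical maximization on $m$ examples gives the maximizer expected excess risk at most $C/\sqrt m$, for every $m$ and $P$.*
- *Every algorithm using $n$ examples has weak PD risk at least $0.9$ under some $P$.*

*(b) There is a two-player game in which all classes $\{f_1(w,v;\cdot)\}_w$ and $\{f_2(w,v;\cdot)\}_v$ have VC dimension at most $1$. Yet every algorithm using $n$ examples has $\mathbb E\max_i\mathrm{Reg}_i\ge1/4$ under some $P$.*

*(c) There is a three-player game in which fixing any two strategies in any payoff leaves a class of VC dimension at most $4$. Yet every algorithm using $n$ examples has $\mathbb E\max_i\mathrm{Reg}_i\ge1/4$ under some $P$.*

**Remark 5.** With $\eta=n^{-1/2}$ in Part (a), both best-response problems are learnable at rate $m^{-1/2}$ for all $m\le n$, while the equilibrium remains out of reach. So Theorem 2 has no analogue with learnability of the slices in place of their complexity. Theorem 5 uses three of the four families of slices, and Part (b) shows that the two best-response families alone are insufficient.

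## 6. Conclusion

Slice complexity determines the optimal PD risk of zero-sum games, with no convexity and no uniform convergence over pairs. It also suffices for coarse correlated equilibria with two players, but not with three.

Two questions remain open. We do not know whether the exponent of $\epsilon$ in Theorem 5 can be reduced from $3$ to $2$. Also, our learners are not computationally efficient, and Proposition 4 shows that small ensembles require further assumptions.

# Appendix

## A. Notations and Basic Lemmas

We write $Ph=\mathbb E_{z\sim P}h(z)$, and $P_Th$ for the average of $h$ over $T$. The following facts are immediate from Definition 2.

- $\mathfrak R_m$ is unchanged by negating the class, by adding a separate constant to each member, or by adding one fixed function to all members.
- $\mathfrak R_m$ is subadditive under sums of classes. Hence the bounds $r_m^{\mathcal W},r_m^{\mathcal V}$ also hold for slices at mixed strategies.
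- $m\mathfrak R_m$ is nondecreasing in $m$, since we may add a pair with $z^+=z^-$. Also $\mathfrak R_{mL}\le\mathfrak R_m$, by splitting the sum into blocks.

**Lemma A.1.** *Suppose the law of $(T,T')\in\mathcal Z^m\times\mathcal Z^m$ is invariant under exchanging the $i$-th entries, for each $i$. Then $\mathbb E\max_{h\in\mathcal H}(P_{T'}-P_T)h\le\mathfrak R_m(\mathcal H)$. For $T\sim P^m$, the same bound holds for $\mathbb E\max_h(P-P_T)h$ and $\mathbb E\max_h(P_T-P)h$.*

*Proof.* Exchange each pair according to an independent sign and condition on the pairs. For the second claim, take an independent copy $T'$ and use Jensen's inequality. ∎

**Lemma A.2.** *For each $\tau$ in a finite set, let $T_\tau\sim P^m$ be independent of a random class $\mathcal H_\tau$ with $\mathfrak R_m(\mathcal H_\tau)\le r$. Dependence across $\tau$ is arbitrary. Let $X$ be the average of $X_\tau=\max_{h\in\mathcal H_\tau}(P-P_{T_\tau})h$. Then $\mathbb EX\le r$. If all functions take values in $[-1,1]$, then $X\le r+\sqrt{2\log(1/\delta)/m}$ with probability at least $1-\delta$.*

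*Proof.* Condition on $\mathcal H_\tau$. By Lemma A.1, the mean of $X_\tau$ is at most $r$. In the bounded case, one example changes $X_\tau$ by at most $2/m$. The bounded differences inequality gives $\mathbb Ee^{s(X_\tau-r)}\le e^{s^2/(2m)}$ for $s>0$. By Jensen's inequality, $X$ satisfies the same bound. Apply Markov's inequality and optimize over $s$. ∎

## B. Proof of Theorem 1

Replace $A$ by $\mathbb E_AA$. This does not increase its empirical risks, by convexity. Write $A(S_\sigma)=(\mu_\sigma,\nu_\sigma)$ and $\bar A(S)=(\bar\mu,\bar\nu)$.

### B.1. Proof of Parts (a) and (b)

Put $h_{\sigma,w,v}(z)=f(\mu_\sigma,v;z)-f(w,\nu_\sigma;z)$. For all $w,v$,
$$F(\bar\mu,v)-F(w,\bar\nu)=\mathbb E_\sigma(P-P_{S_{-\sigma}})h_{\sigma,w,v}+\mathbb E_\sigma(P_{S_{-\sigma}}-P_{S_\sigma})h_{\sigma,w,v}+\mathbb E_\sigma P_{S_\sigma}h_{\sigma,w,v}.\tag{B.1}$$

The third term is at most $\mathbb E_\sigma\triangle^s_{S_\sigma}(A(S_\sigma))$.

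For every $S,w,v$, the second term is at most
$$\mathbb E_\sigma\max_{w'}(F_{S_{-\sigma}}-F_{S_\sigma})(w',v)+\mathbb E_\sigma\max_{v'}(F_{S_\sigma}-F_{S_{-\sigma}})(w,v')\le r_m^{\mathcal W}+r_m^{\mathcal V}.\tag{B.2}$$
This bound is deterministic, so it remains valid when $w,v$ depend on $S$.

The first term is at most $X=\mathbb E_\sigma\max_{w,v}(P-P_{S_{-\sigma}})h_{\sigma,w,v}$. For fixed $\sigma$, the class $\{h_{\sigma,w,v}\}_{w,v}$ is independent of $S_{-\sigma}$ and has complexity at most $r_m$.

Maximizing (B.1) over $w,v$ gives
$$\triangle^s(\bar A(S))\le X+r_m+\mathbb E_\sigma\triangle^s_{S_\sigma}(A(S_\sigma)).$$
Each $S_\sigma$ has law $P^m$, so Lemma A.2 proves both parts. Part (a) did not use the range of $f$. ∎

### B.2. Proof of Part (c)

Use the decomposition (B.1) with $h_{\sigma,v}=f(\mu_\sigma,v;\cdot)$. After maximizing over $v$ and taking expectations, the first term is at most $r_m^{\mathcal V}$ and the third is at most $\mathbb ER_T(A_w(T))$.

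Let $\sigma^{(i)}$ be $\sigma$ with its $i$-th sign reversed. By a change of variables, the second term equals
$$\frac1m\sum_{i=1}^m\mathbb E_\sigma\big[f(\mu_{\sigma^{(i)}},v;z_i^{\sigma_i})-f(\mu_\sigma,v;z_i^{\sigma_i})\big],$$
which is at most $\theta$ for every $S$ and $v$. ∎

## C. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Adding $c$ leaves the slice complexities unchanged. Apply Theorem 1(a) to exact empirical saddle points with $m=\lfloor n/2\rfloor$. This gives $\mathcal M_n^s\le2r_m\le2(n/m)r_n\le6r_n$. The middle inequality follows from Definition 1.

For the lower bound, exchange the players if necessary so that $r_n^{\mathcal W}\ge r_n/2$. Let $v_0$ attain $r_n^{\mathcal W}$. Write $h_w=f(w,v_0;\cdot)$ and $\Psi(m)=m\mathfrak R_m(\{h_w\}_w)$.

We first show that
$$\Psi(8n)\ge2\Psi(n).\tag{C.1}$$
Take pairs attaining $\Psi(n)$ and repeat each eight times. The coefficient of the $i$-th pair becomes a sum $s_i$ of eight signs. It has the law of $\sigma_i|s_i|$ for an independent sign $\sigma_i$. Jensen's inequality in the magnitudes gives (C.1), since $\mathbb E|s_i|=35/16$.

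Now let $N=8n$, and choose pairs $(z_i^+,z_i^-)_{i\le N}$ attaining $\Psi(N)$. Define
$$d_i(w)=h_w(z_i^+)-h_w(z_i^-),\qquad c(w,v)=-\frac1{2N}\sum_{i=1}^N\big(h_w(z_i^+)+h_w(z_i^-)\big)-\mathbb I[v\ne v_0].$$
In the game $f+c$, the strategy $v_0$ is dominant. The weak PD risk is therefore at least the expected excess loss of the primal output against $v_0$.

Draw $\sigma\in\{\pm\}^N$ uniformly. Let $P_\sigma$ pick a uniform index $i$ and return $z_i^{\sigma_i}$. Under $P_\sigma$, the loss of $w$ against $v_0$ is $\frac1{2N}\sum_i\sigma_id_i(w)$. Its minimum has expectation $-\Psi(N)/(2N)$.

Condition on the sampled indices, which form a set $I$ with $|I|\le n$. The output $\mu$ is independent of the signs outside $I$. Hence
$$\mathbb E\sum_{i\le N}\sigma_id_i(\mu)=\mathbb E\sum_{i\in I}\sigma_id_i(\mu)\ge-\Psi(n).$$
For some $\sigma$, the expected excess loss is thus at least
$$\frac{\Psi(8n)-\Psi(n)}{16n}\ge\frac{r_n^{\mathcal W}}{16}\ge\frac{r_n}{32}.\qquad∎$$

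*Proof of Corollary 3.* The upper bound is Theorem 1(b).

For the lower bound, assume by symmetry that the slice at some $v_0$ shatters $k$ points. Form $d=\lfloor k/2\rfloor$ pairs $(z_i^0,z_i^1)$ from these points. For each $b\in\{0,1\}^d$, choose $w_b$ with $f(w_b,v_0;z_i^y)=\mathbb I[b_i\ne y]$.

On these examples, the subgame $\{w_b\}_b\times\{v_0\}$ is agnostic classification with a class of VC dimension $d$. Rounding a mixed output by coordinatewise majority at most doubles its excess risk. Agnostic classification needs $\Omega((d+\log(1/\delta))/\epsilon^2)$ examples for small $\epsilon,\delta$ (Anthony and Bartlett, 1999, Theorem 5.2). ∎

## D. Proof of Theorem 5

Let $N=2mL$. We first construct a rule that sees half of a sequence and has small regret on the other half.

**Lemma D.1.** *For each $\lambda\in[0,1]$, there is a map $A_\lambda$ from $\mathcal Z^{mL}$ to distributions on $\mathcal W\times\mathcal V$ with the following property. Take any $s\in\mathcal Z^N$ and any $(w',v')$. Let $(Z_1,\dots,Z_N)$ be a uniformly random reordering of $s$, and draw $(w,v)\sim A_\lambda(Z_1,\dots,Z_{mL})$. Then*
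$$\lambda\,\mathbb E[f_1(w',v;Z_N)-f_1(w,v;Z_N)]+(1-\lambda)\,\mathbb E[f_2(w,v';Z_N)-f_2(w,v;Z_N)]\le\frac1L+3\rho_m.$$

*Proof.* The left side is linear in $A_\lambda$, and there are finitely many triples $(s,w',v')$. By the minimax theorem, it suffices to find, for each prior on these triples, a map satisfying the bound on average.

Fix a prior and call the random deviations $(\alpha,\beta)$. The sequence $Z$ is exchangeable conditionally on $(\alpha,\beta)$. For $t\le mL$, draw $\alpha_t$ from the law of $\alpha$ given $Z_{\le t}$, and $\beta_t$ from the law of $\beta$ given $Z_{\le t}$. Each draw uses fresh independent randomness. Our map picks $t$ uniformly from $\{0,m,\dots,(L-1)m\}$ and plays
$$(w,v)=(\alpha_{t+m},\beta_t).$$

For an index set $J$, let $\hat f_i(w,v;J)$ be the average of $f_i(w,v;Z_j)$ over $j\in J$. Define
$$J_t=\{t+1,\dots,t+m\},\qquad H=\{N-m+1,\dots,N\},\qquad G_i(t)=\mathbb Ef_i(\alpha,\beta_t;Z_N).$$
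We use the following consequence of exchangeability. If a pair $(x,y)$ depends only on $\alpha$, $\beta$, $Z_{\le t}$ and independent randomness, then $\mathbb Ef_i(x,y;Z_j)$ is the same for all $j>t$.

*Step 1: the payoff of the pair played.* Fix $t$. Given $\beta_t$, the entries in $J_t$ and $H$ may be exchanged without changing their joint law. Lemma A.1 for the slice $\{f_i(w,\beta_t;\cdot)\}_w$ gives
$$\mathbb Ef_i(\alpha_{t+m},\beta_t;Z_N)=\mathbb E\hat f_i(\alpha_{t+m},\beta_t;H)\ge\mathbb E\hat f_i(\alpha_{t+m},\beta_t;J_t)-\rho_m.$$
The triples $(\alpha_{t+m},\beta_t,Z_{\le t+m})$ and $(\alpha,\beta_t,Z_{\le t+m})$ have the same law. The last expectation therefore equals $\mathbb E\hat f_i(\alpha,\beta_t;J_t)=G_i(t)$. Thus, for $i=1,2$,
$$\mathbb Ef_i(\alpha_{t+m},\beta_t;Z_N)\ge G_i(t)-\rho_m.\tag{D.1}$$

*Step 2: the deviation of player 1.* Its expected payoff is $G_1(t)$ by definition. By (D.1), its expected gain is at most $\rho_m$.

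*Step 3: the deviation of player 2.* Put $u=t+m$. Then
$$\begin{aligned}
\mathbb Ef_2(\alpha_u,\beta;Z_N)&=\mathbb E\hat f_2(\alpha_u,\beta;H)\\
&\le\mathbb E\hat f_2(\alpha_u,\beta;J_0)+\rho_m\\
&=\mathbb E\hat f_2(\alpha,\beta_u;J_0)+\rho_m\\
&\le\mathbb E\hat f_2(\alpha,\beta_u;H)+2\rho_m=G_2(u)+2\rho_m.
\end{aligned}$$
The first inequality is Lemma A.1 conditionally on $\beta$. The second is Lemma A.1 conditionally on $\alpha$. For the middle equality, condition on $Z_{\le u}$, which includes the entries in $J_0$. Both $(\alpha_u,\beta)$ and $(\alpha,\beta_u)$ then have the product of the two posterior marginals as their law.

By (D.1), the expected gain of player 2 is at most $G_2(t+m)-G_2(t)+3\rho_m$. Averaging over $t$ gives
$$\frac{G_2(mL)-G_2(0)}L+3\rho_m\le\frac1L+3\rho_m.$$
Together with Step 2, this proves the lemma. ∎

*Proof of Theorem 5.* Before seeing the data, fix the maps $A_\lambda$ for $\lambda\in\Lambda=\{0,1/L,\dots,1\}$. Draw $S\sim P^N$. For a permutation $\tau$, let $T_\tau$ and $T'_\tau$ be the two halves of the reordered sample. Define
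$$\pi_\lambda=\mathbb E_\tau A_\lambda(T_\tau),\qquad h_{\lambda,\tau,w'}(z)=\mathbb E_{(w,v)\sim A_\lambda(T_\tau)}[f_1(w',v;z)-f_1(w,v;z)].$$
The out-of-bag regret of player 1 is
$$o_1(\lambda)=\max_{w'}\mathbb E_\tau P_{T'_\tau}h_{\lambda,\tau,w'}.$$
Define $o_2(\lambda)$ analogously. Both lie in $[-1,1]$ and can be computed from $S$. Lemma D.1 with $s=S$ gives
$$\lambda o_1(\lambda)+(1-\lambda)o_2(\lambda)\le1/L+3\rho_m\qquad(\lambda\in\Lambda).$$

Every $a\in[0,1]$ is within $1/(2L)$ of some $\lambda\in\Lambda$. For that $\lambda$ we have $ao_1(\lambda)+(1-a)o_2(\lambda)\le2/L+3\rho_m$. By the minimax theorem, there is a probability vector $q$ on $\Lambda$ such that
$$\sum_\lambda q_\lambda o_i(\lambda)\le2/L+3\rho_m\qquad(i=1,2).\tag{D.2}$$
The algorithm returns $\pi=\sum_\lambda q_\lambda\pi_\lambda$.

It remains to pass to the population. We have
$$\mathrm{Reg}_1(\pi_\lambda)\le o_1(\lambda)+\mathbb E_\tau\max_{w'}(P-P_{T'_\tau})h_{\lambda,\tau,w'}.$$
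For fixed $\lambda,\tau$, the class $\{h_{\lambda,\tau,w'}\}_{w'}$ is independent of $T'_\tau$. It is a slice at a mixed strategy minus one fixed function, so its complexity $\mathfrak R_{mL}$ is at most $\rho_m$. The same holds for player 2.

By Lemma A.2 and a union bound, with probability at least $1-\delta$,
$$\mathrm{Reg}_i(\pi_\lambda)\le o_i(\lambda)+\rho_m+\sqrt{\frac{2\log(2(L+1)/\delta)}{mL}}\qquad\text{for all }i,\lambda.$$
Convexity of $\mathrm{Reg}_i$ and (D.2) give the stated bound. For the sample complexity, take $L=\lceil8/\epsilon\rceil$ and $m=\lceil C(k/\epsilon^2+\log(1/\delta)/\epsilon)\rceil$. ∎

## E. Proof of Theorem 6

All three games use the same distributions. Let $\mathcal Z=\{0,1,*\}^D$. For $x\in\{0,1\}^D$, a draw from $P_x$ replaces each bit of $x$ by $*$ independently with probability $p$.

For a string $y$ of length at most $D$, set $\chi(y;z)=1$ if $z_j\in\{y_j,*\}$ for all $j\le|y|$, and $\chi(y;z)=0$ otherwise. Under $P_x$, the mean of $\chi(y;\cdot)$ is $1$ if $y$ is a prefix of $x$. Otherwise it is at most $p$.

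**Lemma E.1.** *Let $x$ be uniform and $S\sim P_x^n$. Any list of $K$ strings computed from $S$, possibly with randomization, contains $x$ with probability at most $K(1-p^n/2)^D$.*

*Proof.* The number $U$ of positions erased in all examples is binomial with parameters $D$ and $p^n$. Given $S$, the string $x$ is uniform on $2^U$ possibilities. Finally, $\mathbb E2^{-U}=(1-p^n/2)^D$. ∎

For fixed $n$, $K$ and $p>0$, this bound tends to zero as $D$ grows.

For $y,y'\in\{0,1\}^D$, write $y\rhd_zy'$ if the following hold: $y\ne y'$, their longest common prefix $u$ satisfies $\chi(u;z)=1$, and $z_j=y_j$ at the first position $j$ where they differ. The relations $y\rhd_zy'$ and $y'\rhd_zy$ never hold together. Under $P_x$ and for $y\ne x$,
$$\Pr(x\rhd_zy)=1-p,\qquad\Pr(y\rhd_zx)=0.\tag{E.1}$$

### E.1. Proof of Part (a)

Let $K=\lceil1/\eta\rceil$ and $p=1/(20K)$. Choose $D$ so that the bound in Lemma E.1 is at most $1/20$. The minimizer chooses a list $w=(w_1,\dots,w_K)$ of strings in $\{0,1\}^D$, and the maximizer chooses one string $v$. Set
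$$f(w,v;z)=\prod_{i=1}^K\mathbb I[v\rhd_zw_i].$$

*The minimizer's response.* Against $\nu$, play $\nu^{\otimes K}$. Among $K+1$ independent draws from $\nu$, at most one stands in the relation $\rhd_z$ to all the others. By symmetry, $f(\nu^{\otimes K},\nu;z)\le1/(K+1)\le\eta$ for every $z$. Since $f\ge0$, this response is $\eta$-optimal under every $P$.

*The maximizer's response.* Fix $w$. We claim that the sets $\{z:f(w,v;z)=1\}$, indexed by $v$, are pairwise equal or disjoint.

The set is empty if $v$ belongs to the list. Otherwise, let $e(v)$ be the shortest prefix of $v$ that is a prefix of no $w_i$. The set depends on $v$ only through $e(v)$. Some $w_i$ first differs from $v$ at position $|e(v)|$, so $f(w,v;z)=1$ implies $\chi(e(v);z)=1$.

Suppose $e(v)\ne e(v')$. By minimality, neither is a prefix of the other, so they first differ at some position $j$. Their common prefix is a prefix of some $w_i$. This $w_i$ differs at position $j$ from one of them, say from $v$. Then $f(w,v;z)=1$ forces $z_j=v_j$, whereas $f(w,v';z)=1$ forces $z_j\in\{v'_j,*\}$. This proves the claim.

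These slices therefore have VC dimension at most $1$. By Lemma A.1, empirical maximization against any mixed strategy has expected excess risk at most $r_m^{\mathcal V}\le C/\sqrt m$.

*The equilibrium.* By (E.1), under $P_x$ a list containing $x$ has payoff $0$ against every $v$. A list not containing $x$ has payoff at least $1-Kp$ against $v=x$. The weak PD risk is therefore at least $(1-Kp)\Pr(x\notin w)$, where $w\sim A_w(S)$. By Lemma E.1, its average over $x$ is at least $(19/20)^2>0.9$. ∎

### E.2. Proof of Parts (b) and (c)

Let $p=1/50$, and choose $D$ with $3(1-p^n/2)^D\le1/50$. Each player chooses a string in $\{0,1\}^D$. By Lemma E.1, for uniform $x$, a profile drawn from the algorithm's output avoids $x$ with probability at least $0.98$.

For Part (b), set $f_1(w,v;z)=\mathbb I[w\rhd_zv]$ and $f_2(w,v;z)=\mathbb I[v\rhd_zw]$. The VC bounds are the case $K=1$ above. The two payoffs sum to at most $1$. At a profile avoiding $x$, either player obtains $1-p$ by deviating to $x$. Averaging over $x$ gives
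$$\mathbb E[\mathrm{Reg}_1+\mathrm{Reg}_2]\ge2(0.98)^2-1>\tfrac12.$$

For Part (c), give all players payoff $0$ if their strings coincide. Otherwise, consider the first position where the strings are not all equal. Two players agree there; call them *the pair*, and let $u$ be the longest common prefix of their two strings. Each member of the pair receives $\chi(u;z)$, and the third player receives $1-\chi(u;z)$. The payoffs sum to at most $2$.

Fix any two strings. The pair includes at least one of them, so $u$ is a prefix of one of these two strings. The functions $\chi(u;\cdot)$ along the prefixes of a single string form a chain. Every slice thus lies in the union of two chains and their complements. It realizes at most $4(d+1)$ patterns on $d$ points, so its VC dimension is at most $4$.

Now take a profile avoiding $x$, and let one player deviate to $x$. Let $u'$ be the longest common prefix of the other two strings.

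- If $u'$ is a prefix of $x$, those two strings are distinct, and one of them follows $x$ for another position. The deviator belongs to the pair and receives $1$.
- If $u'$ is not a prefix of $x$, the other two players form the pair. The deviator receives at least $1-p$ in expectation.

Averaging over $x$ gives
$$\mathbb E\sum_{i=1}^3\mathrm{Reg}_i\ge3(0.98)^2-2>\tfrac34.$$
In both games, some $P_x$ therefore has $\mathbb E\max_i\mathrm{Reg}_i\ge1/4$. ∎

## F. Proof of Proposition 4

*Part (a).* Use the distributions of Appendix E with $p=1/20$ and $(1-p^n/2)^D\le1/20$. Let $\mathcal W=\{0,1\}^D$, and let $\mathcal V$ consist of its subsets of size less than $2^k$. Set
$$f(w,v;z)=\mathbb I[w\in v]\,(1-\chi(w;z)).$$
Each slice contains at most $2^k$ distinct functions, so its VC dimension is at most $k$. Under $P_x$, every pair $(x,v)$ is a saddle point of value $0$.

Against an output $\mu$ with fewer than $2^k$ atoms, the maximizer can choose $v=\operatorname{supp}\mu$. This gives $\triangle^s\ge(1-p)(1-\mu(x))$. By Lemma E.1 with $K=1$, the expectation averaged over $x$ exceeds $0.9$.

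*Part (b).* Use (B.1) with the average over independent $\sigma^1,\dots,\sigma^M$ in place of $\mathbb E_\sigma$. The first and third terms are bounded as before. Only (B.2) needs a new argument.

Condition on $S$, and put $d_i(w,v)=f(w,v;z_i^-)-f(w,v;z_i^+)$. A binary class of VC dimension at most $k$ has an $L_1$ cover of radius $a$ and size at most $(C/a)^k$ under any distribution (Haussler, 1995). So for each $v$, there is a list $E_v$ of $Q\le(C/\epsilon)^k$ vectors from $\{d(w,v)\}_w$ that approximates every such vector within $m\epsilon/4$ in $\ell_1$.

Let $\phi_E(\sigma)=\max_{d\in E}\langle\sigma,d\rangle/m$. Then $\mathbb E\phi_{E_v}\le r_m^{\mathcal W}$. The vectors lie in $\{0,\pm1\}^m$, so there are at most $3^{mQ}$ distinct lists $E_v$. Changing one of the $mM$ signs changes $M^{-1}\sum_j\phi_E(\sigma^j)$ by at most $2/(mM)$. Bounded differences and the sub-Gaussian maximal inequality give
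$$\mathbb E\max_v\frac1M\sum_{j=1}^M\max_w\frac{\langle\sigma^j,d(w,v)\rangle}m\le r_m^{\mathcal W}+\frac\epsilon4+\sqrt{\frac{2Q\log3}M}\le r_m^{\mathcal W}+\frac\epsilon2.$$
The same argument bounds the other half of (B.2) by $r_m^{\mathcal V}+\epsilon/2$. Adding the terms proves the claim. ∎
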